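# Counting the Ways a Model Can Collapse: The Stable Equilibria of Training with Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are increasingly trained on a mixture of human data and their own output. When the share of human data is very large, this loop is known to settle near a single equilibrium. For smaller shares it can have several stable equilibria, so that the final model depends on the history of training.

In this paper we show that a loop over $n$ outcomes has at most $2^n-1$ equilibria, of which at most $n+1$ are stable. The bounds hold for every temperature, every positive human-to-synthetic ratio, every human distribution with full support, and every fixed verifier. Both are sharp for $n\ge3$. The first was conjectured by Gottfried and Grosskinsky for nonlinear Pólya urns, and the second is the correct form of their conjecture on stable equilibria. When there is no verifier and the human distribution has a unique mode, we determine all stable equilibria at every ratio. Each of them approaches the human distribution in Fisher-Rao distance as the ratio grows. Nevertheless, raising the ratio can turn a globally stable loop into a bistable one.

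## I. Introduction

The output of one generation of generative models now forms part of the training data of the next. This feedback can drive a model away from the distribution it was meant to learn, a failure known as *model collapse* [1], [2]. The usual remedies are to mix in fresh human data and to pass synthetic samples through a verifier [3].

A line of work based on dynamical systems makes the role of human data precise. Without it, sampling at any temperature other than one causes degeneration [4]. With enough of it, the model converges to a small neighborhood of one equilibrium, in the Euclidean metric [5] and, as shown by Marchi, Silvestre, Gharesifard, and Tabuada [6], in the Fisher-Rao metric. The last guarantee requires a human-to-synthetic ratio that is at least quadratic in the number of outcomes. This leaves a wide range of ratios about which these results say nothing, and it suggests a question: at an arbitrary ratio, how many different models can the loop settle on, and which are they?

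We answer this question in the framework of [6]. Whatever the parameters, there are at most $n+1$ stable equilibria. Without a verifier, each of them puts one outcome first and ranks the others as the human data do. The equilibrium equations involve an arbitrary real exponent, so algebraic root counts do not apply. We instead continue the equations to a complex strip on which they behave like quadratic equations. This gives the total count, and it also gives the derivative inequalities that control stability.

## II. Notation and Preliminaries

### A. Notation

Let $\Delta^n$ be the set of probability vectors in $\mathbb R^n$, $n\ge2$, and let $\Delta^n_{\rm int}$ consist of those with positive entries. A *mode* of $\theta\in\Delta^n$ is an index of a largest entry. As in [6], we write:
$$d_{\rm FR}(\theta,\vartheta)=\arccos\sum_i\sqrt{\theta_i\vartheta_i},\qquad D_{\rm KL}(\theta\|\vartheta)=\sum_i\theta_i\log\frac{\theta_i}{\vartheta_i}.$$

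The open upper and lower half-planes are $\mathbb H_+$ and $\mathbb H_-$. Complex logarithms and powers are principal. An *upcrossing* of a real function is a zero at which it passes from negative to positive, and a *downcrossing* is the reverse. A function $f$ is *strictly quasiconcave* if $f(t_2)>\min\{f(t_1),f(t_3)\}$ whenever $t_1<t_2<t_3$.

### B. Generative Models

A model is described by its distribution $\theta\in\Delta^n$ over $n$ outcomes. At temperature $T>0$ it produces outcome $i$ with probability proportional to $\theta_i^{1/T}$. We also allow a fixed verifier that accepts outcome $i$ with probability proportional to $a_i>0$. Accepted samples then have the distribution:
$$\tau_i(\theta)=\frac{a_i\theta_i^{1/T}}{\sum_ja_j\theta_j^{1/T}}.$$
The setting of [6] is $a_1=\dots=a_n=1$, which we call the case of *no verifier*.

### C. Iterative Training

At each step the dataset receives accepted synthetic samples, together with $\mu>0$ times as many samples from a human distribution $h$ (denoted $\theta_0$ in [6]). The model is then retrained. Following [5], [6], we study the limiting dynamics:
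$$\dot\theta=\tau(\theta)-\theta+\mu(h-\theta)+\varepsilon(t),\tag{1}$$
where $\varepsilon$ represents training error and solutions remain in $\Delta^n$. Equilibria and Lyapunov stability always refer to the unperturbed system:
$$\dot\theta=\tau(\theta)-\theta+\mu(h-\theta).\tag{2}$$

The main theorem of [6] gives convergence of (1) to a Fisher-Rao ball around an equilibrium $\theta_e$. Its hypothesis implies $\mu\ge 2/(T\min_i h_i\,\min_i\theta_{e,i})\ge2n^2/T$.

Up to a change of time, (2) is also the mean dynamics of the Pólya urn with wages of Gottfried and Grosskinsky [7]. They give a Lyapunov function and show that the equilibrium is unique if $T\ge1$ or if $\mu$ is large. At the end of their Section 3 they conjecture that there are always at most $2^n-1$ equilibria, of which at most $n$ are stable.

Equilibria were counted for $n=2$ by Laruelle and Pagès [8], and for $n=3$ with uniform $h$ and $a$ by Costa and Jordan [9]. The latter found four coexisting stable equilibria, so the second half of the conjecture cannot hold as stated. For $T=1/2$ the equilibria are fixed rays of a quadratic map, and $2^n-1$ is the Bézout count familiar from population genetics [10]. We know of no earlier proof of this bound for general $T$, and of no earlier bound linear in $n$ on the number of stable equilibria.

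## III. Main Result

Since the case $T\ge1$ is settled in [7], we work under the following assumption throughout.

**Assumption 1.** The parameters satisfy $0<T<1$, $\mu>0$, $h\in\Delta^n_{\rm int}$, and $a_i>0$ for all $i$.

The two theorems below and Corollary 1 are proved in Section IV.

**Theorem 1.** *Under Assumption 1:*

1. *System (2) has at most $2^n-1$ equilibria, and every solution converges to one of them. There are exactly $2^n-1$ for all sufficiently small $\mu$.*
2. *At most $n+1$ equilibria are stable, and these are asymptotically stable.*
3. *For every $n\ge3$ and every $T$, there are $h$ and $\mu$ for which the loop with no verifier has exactly $n+1$ stable equilibria.*

In particular, a qualitative form of the conclusion of [6] holds at every ratio.

**Corollary 1.** *Fix the parameters. For every $\rho>0$ there is $\eta>0$ such that every solution of (1) with $\sup_t\|\varepsilon(t)\|_\infty\le\eta$ eventually remains within Fisher-Rao distance $\rho$ of a single equilibrium.*

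In the setting of [6] we can list the stable equilibria and follow them as $\mu$ varies.

**Theorem 2.** *Suppose that there is no verifier and that $h_1>h_2\ge\dots\ge h_n$. There are ratios $\mu_2\ge\dots\ge\mu_n>0$ and a bounded open interval $W$, possibly empty, with the following properties.*

1. *For $j\ge2$, there is exactly one stable equilibrium with mode $j$ if $\mu<\mu_j$, and none otherwise.*
2. *There are exactly two stable equilibria with mode $1$ if $\mu\in W$, and exactly one otherwise.*
3. *Every stable equilibrium has a unique mode and ranks the remaining outcomes as $h$ does.*
4. *The stable equilibria form at most $n+1$ continuous branches $\mu\mapsto\theta_e(\mu)$. Along each branch, $d_{\rm FR}(\theta_e(\mu),h)$ is strictly decreasing.*
5. *System (2) has a globally asymptotically stable equilibrium if and only if $\mu\in(\mu_2,\infty)\setminus\overline W$.*

Each $\mu_j$ is given by the scalar convex minimization (10). Human data therefore remove the stable equilibria with a wrong mode in order, starting with the rarest outcome, and these never return. The window $W$ behaves differently, since it can open after all of them have gone.

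**Proposition 1.** *Let $n=99$, $T=1/2$, and $h=(0.02,0.01,\dots,0.01)$, with no verifier. System (2) is globally asymptotically stable for $\mu=5.2$, and it has two stable equilibria for $\mu=5.5$.*

*Proof.* Let $\mu\ge5.2$. At an equilibrium, the entries of $x=(1+1/\mu)\theta$ satisfy $x_i=h_i+\lambda x_i^2$ for a common $\lambda>0$. Iterating this identity gives $x_i\ge h_i+\lambda h_i^2+2\lambda^2h_i^3$.

If two of $x_2,\dots,x_{99}$ differ, they are the two roots of one quadratic, and their sum is $1/\lambda$. Using $\lambda^2\ge16\lambda-64$, we would obtain:
$$1+\frac1\mu\ge\frac1\lambda+0.98+0.01\lambda+0.0002\lambda^2\ge0.9672+2\sqrt{0.0132}>1.195.$$
This contradicts $\mu\ge5.2$. Hence the equilibria are the vectors $\theta\propto(r,1,\dots,1)$ for which $r>0$ is a root of:
$$Q_\mu(r)=\mu(r^2+98)(r-2)-100r(r-1).$$

We have $Q_{5.2}(4+t)=5.2t^3-48t^2-24t-14.4$. This is negative for $t\le0$ and has exactly one positive root, so the equilibrium is unique. The signs of $Q_{5.5}$ at $r=3,4,8,12$ are $-,+,-,+$, so there are three equilibria, and the same holds for nearby $\mu$. Both ratios exceed $\mu_2$ by Theorem 2, which then gives $5.2\notin\overline W$ and $5.5\in W$. ∎

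Thus the set of ratios at which a given loop is globally stable need not be an interval. By Theorem 2 it has at most two components.

## IV. Proof of the Main Result

We first reduce the equilibrium equations to scalar ones and count their solutions. We then characterize stability and compare the different scalar equations. Put:
$$p=\frac1T,\qquad \gamma=\frac1{p-1},\qquad q=\frac p{p-1},\qquad c=1+\frac1\mu,\qquad b_i=a_ih_i^{p-1}.$$
We label the outcomes so that $b_1\ge\dots\ge b_n$.

The function $\psi(\xi)=(\xi-1)/\xi^p$ increases on $(1,q]$ to a nondegenerate maximum $m=\psi(q)$ and then decreases to $0$. For $z\in(0,m]$, let $u(z)\le q\le v(z)$ be the solutions of $\psi(\xi)=z$, and let $S=u+v$. Then $u$ is increasing, $v$ is decreasing, $v(0+)=\infty$, and $u'(m-)=\infty$. Since $u=1+zu^p$, Lagrange inversion [11, Sec. 5.4] gives:
$$u(z)=\sum_{k\ge0}A_kz^k,\qquad A_k=\frac1{pk+1}\binom{pk+1}{k}>0.\tag{3}$$
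By Stirling's formula the radius of convergence is $m$.

For $0<\lambda\le\Lambda_i:=m/b_i$, define:
$$u_i(\lambda)=h_iu(b_i\lambda),\qquad v_i(\lambda)=h_iv(b_i\lambda),\qquad S_i=u_i+v_i.$$
For $J\subseteq\{1,\dots,n\}$, define on $(0,\Lambda_1]$:
$$R_J=\sum_{i\in J}v_i+\sum_{i\notin J}u_i.$$
We abbreviate $R_0=R_\emptyset$ and $R_j=R_{\{j\}}$, and we use the coordinates $x=c\theta$.

**Lemma 1.** *The equilibria are exactly the points with $x_i=v_i(\lambda)$ for $i\in J$ and $x_i=u_i(\lambda)$ for $i\notin J$, where $\lambda\in(0,\Lambda_1]$ and $R_J(\lambda)=c$.*

*Proof.* The equilibrium condition is $\mu(x-h)=\tau(\theta)$. It forces $\theta_i>0$, and hence $x_i>h_i$. When $\sum_ix_i=c$, both sides have total mass one. The condition is therefore equivalent to $x_i-h_i=\lambda a_ix_i^p$ for some $\lambda>0$, that is, to $\psi(x_i/h_i)=b_i\lambda$. ∎

A single equation $R_J=c$ can have several solutions, so we count the solutions of all the equations together.

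**Lemma 2.** *There are at most $2^n-1$ equilibria, with equality for all sufficiently small $\mu$.*

*Proof.* We use the function $\ell$ and the strip $\Sigma$ of Lemma 6 in the Appendix. For $\zeta\in\Sigma$ and $c>1$, define:
$$P_c(\zeta)=\prod\Big(\sum_ih_i\xi_i-c\Big).$$
The product runs over the $2^n$ ways of choosing, for each $i$, one of the two roots $\xi_i$ of $\ell(\xi_i)=\zeta+\log b_i$. It is symmetric in each pair of roots, so $P_c$ is holomorphic. For $\lambda\in(0,\Lambda_1]$ we have $P_c(\log\lambda)=\prod_J(R_J(\lambda)-c)$.

*Equilibria give zeros.* If $k$ equilibria share a value $\lambda<\Lambda_1$, then $k$ locally holomorphic factors vanish at $\log\lambda$. If they share the value $\Lambda_1$, each accounts for at least two factors, because $u_1(\Lambda_1)=v_1(\Lambda_1)$. Each such factor is $O((\Lambda_1-\lambda)^{1/2})$ as $\lambda\uparrow\Lambda_1$. In both cases $P_c$ has a zero of order at least $k$.

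*The number of zeros does not depend on $c$.* Let $c$ range over a compact subset of $(1,\infty)$. By Lemma 6(b), each sum $\sum_ih_i\xi_i$ tends to $0$ as $\operatorname{Re}\zeta\to+\infty$, and to $1$ or $\infty$ as $\operatorname{Re}\zeta\to-\infty$. So the zeros have bounded real part.

Suppose that zeros accumulate on the upper edge of $\Sigma$. Passing to a limit, we get $\sum_ih_i\xi_i=c>1$. By Lemma 6(c), the limits $\xi_i$ lie in one closed half-plane $\overline{\mathbb H}_\pm$, and those that are real are less than $1$. Since the sum is real, all of them are real. The sum is then less than $1$, a contradiction. The lower edge is excluded by conjugation.

The zeros thus stay in a compact subset of $\Sigma$. By the argument principle, their number with multiplicity is the same for all $c>1$.

*The count for large $c$.* On a half-strip $\Sigma_L=\Sigma\cap\{\operatorname{Re}\zeta<-L\}$ with $L$ large, label each factor by the set $J$ of indices at which the large root is chosen. For $J=\emptyset$ the sum is bounded. For $J\ne\emptyset$, Lemma 6(b) shows that the sum equals $e^{f_J}$, where $f_J$ is holomorphic and, as $\operatorname{Re}\zeta\to-\infty$:
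$$f_J(\zeta)=-\gamma\zeta+\log\sum_{i\in J}h_ib_i^{-\gamma}+o(1),\qquad f_J'(\zeta)=-\gamma+o(1).$$
Since $\gamma|\operatorname{Im}\zeta|<\pi$, we can fix $L$ so that $|\operatorname{Im}f_J|<2\pi$ and $\operatorname{Re}f_J'<0$ on $\Sigma_L$. The factor then vanishes only where $f_J=\log c$. Integrating $f_J'$ along segments shows that $f_J$ is injective, so the factor has at most one zero, which is simple.

Outside $\Sigma_L$ all roots are bounded, so there are no zeros there when $c$ is large. Hence $P_c$ has at most $2^n-1$ zeros.

Finally, $R_J(0+)=\infty$ for $J\neq\emptyset$. For large $c$, each of these $2^n-1$ functions takes the value $c$ in $(0,\Lambda_1)$, and the resulting equilibria are distinct. ∎

To study stability we use a Lyapunov function that is a sum of functions of single coordinates. It is an analogue of the entropy-perturbed potential for logit dynamics [12]. Put $y=(1+\mu)\theta-\mu h$. On $\Omega=\{\theta\in\Delta^n: y\in\Delta^n_{\rm int}\}$, define:
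$$V(\theta)=\sum_iy_i\log\frac{y_i}{a_ih_i^p}-p(1+\mu)D_{\rm KL}(\theta\|h).\tag{4}$$

**Lemma 3.** *Every solution of (2) converges to an equilibrium. The stable equilibria are exactly the local minimizers of $V$. They are strict local minimizers and are asymptotically stable.*

*Proof.* Since $\dot\theta_i\ge\mu h_i-(1+\mu)\theta_i$, all $\theta_i$, and hence all $\tau_i$, eventually exceed a positive constant that does not depend on the solution. We also have $\dot\theta=\tau-y$ and $\dot y=(1+\mu)(\tau-y)$. Thus $\Omega$ is forward invariant, and every solution eventually stays in a fixed compact subset of $\Omega$.

Differentiating (4) gives:
$$\frac{\partial V}{\partial\theta_i}=(1+\mu)\Big(\log\frac{y_i}{a_i\theta_i^p}+1-p\Big).\tag{5}$$
Consequently $\dot V=-(1+\mu)\big(D_{\rm KL}(y\|\tau)+D_{\rm KL}(\tau\|y)\big)$, which is negative except at equilibria. LaSalle's principle and Lemma 2 give convergence.

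Local minimizers of $V$ are equilibria. They are therefore isolated and strict, and Lyapunov's theorem makes them asymptotically stable. Any other equilibrium has arbitrarily close points with smaller $V$. Solutions from those points converge to one of the finitely many remaining equilibria, so it is unstable. ∎

For each $j$, define wherever the right-hand side makes sense:
$$M_j(s)=s+\sum_{i\ne j}u_i\big(\psi(s/h_j)/b_j\big).$$
Note that $M_j(u_j(\lambda))=R_0(\lambda)$ and $M_j(v_j(\lambda))=R_j(\lambda)$.

**Lemma 4.** *Let $x$ be an equilibrium.*

*(a) If $x_i<qh_i$ for all $i\ne j$, then $x$ is stable if and only if $x_j$ is an upcrossing of $M_j-c$.*

*(b) If $b_1>b_2$ and $x$ is stable, then $x_i\ge qh_i$ for at most one $i$.*

*Proof.* By (5), on the hyperplane $\sum_ix_i=c$ we have $V=\mu\sum_ig_i(x_i)+\text{const}$, where $g_i'(s)=\log(\psi(s/h_i)/b_i)$. The sign of $g_i''(s)$ is that of $qh_i-s$.

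(a) Fix the $j$-th coordinate at a value $s$ near $x_j$, and minimize over the other coordinates in the intervals $(h_i,qh_i)$. This problem is strictly convex. Its solution has coordinates $u_i(\sigma)$, where $\sigma=\sigma(s)$ solves $\sum_{i\ne j}u_i(\sigma)=c-s$. The minimum value of $\sum_i g_i$ has derivative $g_j'(s)-\log\sigma(s)$. Since the $u_i$ are increasing, this has the sign of $M_j(s)-c$. The zeros of $M_j-c$ give equilibria and are therefore isolated. The claim follows from Lemma 3.

(b) Equality $x_i=qh_i$ requires $\lambda=\Lambda_i$, and hence $i=1$. If $x_i\ge qh_i$ and $x_j\ge qh_j$ with $i\ne j$, then $g_i''(x_i)+g_j''(x_j)<0$. Moving mass between these two coordinates lowers $V$. ∎

When $b_1>b_2$, we say that a stable equilibrium has *type* $j$ if $x_j>qh_j$, and *type* $0$ if there is no such $j$. Since $v_j$ is decreasing, those of type $j\ge1$ correspond exactly to the downcrossings of $R_j-c$ in $(0,\Lambda_1)$. Since $R_0$ is strictly increasing, at most one has type $0$.

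To locate the downcrossings, put $N_j=S_j+\sum_{i>j}u_i$. Then $R_j=N_j-u_j+\sum_{i<j}u_i$, and:
$$\frac{R_j'}{u_j'}=\Psi_j+\Phi_j-1,\qquad \Psi_j:=\frac{N_j'}{u_j'},\qquad\Phi_j:=\sum_{i<j}\frac{u_i'}{u_j'}.\tag{6}$$
The function $\Psi_j$ is defined on all of $(0,\Lambda_j)$.

**Lemma 5.** *For each $j\geq1$:*

*(a) $\Psi_j$ is strictly quasiconcave and $\Psi_j(0+)=-\infty$. If $b_i<b_j$ for all $i>j$, then $\Psi_j(\Lambda_j-)=0$.*

*(b) $\Phi_j$ is nondecreasing on $(0,\Lambda_1)$.*

*(c) $R_j-c$ has at most two downcrossings.*

*Proof.* (a) For $\kappa\in\mathbb R$, let $f=N_j'-\kappa u_j'$. By (3):
$$f'=S_j''+\sum_{k\ge2}k(k-1)A_kb_j^k\Big[\sum_{i>j}h_i(b_i/b_j)^k-\kappa h_j\Big]\lambda^{k-2}.$$
The bracket is nonincreasing in $k$. By Lemma 8(a), $f$ first strictly increases and then strictly decreases, with either phase possibly absent. Given $\lambda_1<\lambda_2<\lambda_3$, choose $\kappa=\Psi_j(\lambda_2)$. Then $f(\lambda_2)=0$, so $f$ is negative at $\lambda_1$ or at $\lambda_3$. This proves strict quasiconcavity.

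By Lemma 7, $S'$ is negative and increasing, so it is bounded near $m$. Also $S'(0+)=-\infty$, because $S(0+)=\infty$. Both limits now follow from $u'(0+)=1$ and $u'(m-)=\infty$.

(b) By (3), $t\mapsto\log u'(e^t)$ is convex. Hence $u'(b_i\lambda)/u'(b_j\lambda)$ is nondecreasing when $b_i\ge b_j$.

(c) The function $R_j''$ has the same expansion as $f'$, with the bracket replaced by $\sum_{i\ne j}h_i(b_i/b_j)^k-h_j$. This expression is convex in $k$, so it is negative on a set of consecutive integers. By Lemma 8(b), $\{R_j''<0\}$ is an interval.

Three downcrossings would give six successive points at which $R_j-c$ has signs $+,-,+,-,+,-$. Applying the mean value theorem twice, we would find successive points at which $R_j''$ has signs $+,-,+,-$. This is a contradiction. ∎

So far we have at most $2n+1$ stable equilibria. The remaining step is to show that a repeated type excludes both type $0$ and any other repetition.

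*Proof of Theorem 1.* Part 1 and asymptotic stability follow from Lemmas 2 and 3.

For the bound in part 2, note that a small change in $a$ changes $V$ by a uniformly small amount. Each strict local minimizer then leaves a local minimizer nearby. We may therefore assume $b_1>\dots>b_n$.

Call a stable equilibrium of type $k\ge1$ *extra* if there is another one of type $k$ with smaller $\lambda$. If there is no extra equilibrium, each of the types $0,\dots,n$ occurs at most once, and we are done.

Otherwise, consider any extra equilibrium, with type $k$ and parameter $\lambda_*$. We have $R_k'(\lambda_*)\le0$, and between the two downcrossings there is $\lambda'<\lambda_*$ with $R_k'(\lambda')>0$. By (6) and Lemma 5(b):
$$\Psi_k(\lambda')>1-\Phi_k(\lambda')\ge1-\Phi_k(\lambda_*)\ge\Psi_k(\lambda_*)=:\kappa.$$
By Lemma 5(a), $\Psi_k$ decreases strictly to $0$ on $[\lambda_*,\Lambda_k)$. Thus:
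$$0<\Psi_k(\lambda)<\kappa\le1-\Phi_k(\lambda_*),\qquad\lambda_*<\lambda<\Lambda_k.\tag{7}$$
We draw two consequences.

*(A) Lower types do not occur after $\lambda_*$.* We claim that:
$$R_j(\lambda)<c\qquad\text{for }0\le j<k\text{ and }\lambda_*<\lambda\le\Lambda_1.\tag{8}$$
Put $w_i=v_i(\lambda)-u_i(\lambda_*)>0$. We have $R_j\le\sum_{i<k}v_i+N_k-v_k$. Subtracting $c=R_k(\lambda_*)$ gives:
$$R_j(\lambda)-c\le\sum_{i<k}w_i-w_k+N_k(\lambda)-N_k(\lambda_*).$$
Consider the ratio:
$$\frac{w_i}{u_i'(\lambda_*)}=\frac{v(b_i\lambda)-u(b_i\lambda_*)}{b_i\,u'(b_i\lambda_*)}.$$
Its numerator decreases with $b_i$ and its denominator increases. Hence $\sum_{i<k}w_i\le\Phi_k(\lambda_*)w_k$. Integrating $N_k'=\Psi_ku_k'$ and using (7), we also get:
$$N_k(\lambda)-N_k(\lambda_*)<\kappa\big(u_k(\lambda)-u_k(\lambda_*)\big)\le\kappa w_k.$$
Therefore $R_j(\lambda)-c<(\Phi_k(\lambda_*)-1+\kappa)w_k\le0$, which is (8).

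*(B) Lower types have $\Psi_j>1$ at $\lambda_*$.* We claim that:
$$\Psi_j(\lambda_*)>1\qquad\text{for }1\le j<k.\tag{9}$$
Evaluate all functions at $\lambda_*$. By (7), $\Phi_k<1$, so $u_j'<u_k'$. Since $u'$ is increasing and $b_j>b_k$, this forces $h_jb_j<h_kb_k$. Since $S'$ is negative and increasing, it follows that:
$$S_j'=h_jb_jS'(b_j\lambda_*)>h_kb_kS'(b_k\lambda_*)=S_k'.$$
Hence $N_j'>N_k'+u_k'=(1+\kappa)u_k'>u_j'$, which is (9).

By (8), $R_0(\Lambda_1)<c$, so type $0$ does not occur. Suppose that there were an extra equilibrium of type $j<k$, with parameter $\tilde\lambda$. By (8), $\tilde\lambda\le\lambda_*$. Applying (7) to that equilibrium gives $\Psi_j(\lambda_*)\le1$, contrary to (9). So all extra equilibria have the same type, and by Lemma 5(c) there is only one. The total is again at most $n+1$.

For part 3, take $h$ uniform and no verifier. The functions $R_1,\dots,R_n$ coincide, and $R_j(\Lambda_1)=R_0(\Lambda_1)=q$. Since $n\ge3$, we have $R_j'=S_j'+(n-2)u_j'\to+\infty$ at $\Lambda_1$. Hence $1<\min R_j<q$. Choose $\mu$ so that $\min R_j<c<q$. Then each $R_j-c$ has a downcrossing, and $R_0-c$ has an upcrossing in $(0,\Lambda_1)$. By Lemma 4(a), these give $n+1$ distinct stable equilibria. ∎

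*Proof of Corollary 1.* For all small $\eta$, the first argument in Lemma 3 gives one compact subset of $\Omega$ in which every solution of (1) eventually stays. We work in this set. Shrink $\rho$ so that the closed Fisher-Rao balls $B_e(\rho)$ around the equilibria $e$ are disjoint and lie in $\Omega$.

Given $r>0$, for all small $\eta$ the derivative $\dot V$ is below a fixed negative constant outside the balls $B_e(r)$. Since the speed is bounded, crossing from radius $\rho/2$ to radius $\rho$ lowers $V$ by at least some $d>0$ independent of small $\eta$. Choose $r<\rho/2$ so that $|V-V(e)|<d/2$ on each $B_e(r)$, and then choose $\eta$.

No solution can avoid the balls of radius $r$ forever. If a solution visits $B_e(r)$ and later leaves $B_e(\rho)$, then the next ball $B_{e'}(r)$ that it enters has $V(e')<V(e)$. This can happen only finitely often. ∎

*Proof of Theorem 2.* Here $u_i(\lambda)$ and $v_i(\lambda)$ solve $s-\lambda s^p=h_i$. The left-hand side is strictly concave and does not depend on $i$, so:
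$$u_n\le\dots\le u_2<u_1\le v_1<v_2\le\dots\le v_n.$$
Moreover, $u_i=u_j$ exactly when $h_i=h_j$. Thus type $j\ge1$ has the unique mode $j$, type $0$ has the unique mode $1$, and part 3 holds. We also obtain $R_2\le\dots\le R_n$.

*Part 1.* Let $j\ge2$. By (3), $u_1''\ge u_j''$, so $R_j''\ge S_j''>0$. Also $R_j(0+)=\infty$ and $R_j'(\Lambda_1-)=+\infty$. Hence $R_j$ has an interior minimum, which exceeds $1$. Define $\mu_j$ by:
$$1+\frac1{\mu_j}=\min_{0<\lambda<\Lambda_1}R_j(\lambda).\tag{10}$$
These ratios are ordered as claimed. The function $R_j-c$ has one downcrossing if $\mu<\mu_j$, and none otherwise.

*Part 2.* The stable equilibria with mode $1$ correspond to the upcrossings of $M_1-c$. The function $M_1$ is defined on $(h_1,\infty)$, exceeds $1$, and has limits $1$ and $\infty$ at the endpoints. It increases on $(h_1,qh_1]$. At $s=v_1(\lambda)>qh_1$, its derivative has the sign of $1-\Psi_1(\lambda)$.

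By Lemma 5(a), $\{\Psi_1\ge1\}$ is a compact interval, possibly empty or a point, and $\Psi_1>1$ in its interior. So there are two cases. If $M_1$ is strictly increasing, set $W=\emptyset$. Otherwise $M_1$ increases to a value $c_+$, decreases to a value $c_->1$, and then increases again. In that case set $W=\{\mu:c_-<1+1/\mu<c_+\}$. Part 2 follows.

*Part 4.* The branches are the decreasing parts of $R_2,\dots,R_n$ and the one or two increasing parts of $M_1$. Put $B=\sum_i\sqrt{h_i\theta_i}=\cos d_{\rm FR}(\theta,h)$ and $\rho_i=\sqrt{h_i/\theta_i}$. With primes denoting derivatives in $\lambda$, we have $2B'=\sum_i\rho_i\theta_i'$.

On a piece of type $j\ge1$, $R_j$ decreases, so $\mu$ increases with $\lambda$. For $i\ne j$, the coordinate $\theta_i=u_i/R_j$ has positive derivative, and $\rho_i>\rho_j$. Thus $2B'=\sum_{i\ne j}(\rho_i-\rho_j)\theta_i'>0$.

On the piece of type $0$, $\mu$ decreases with $\lambda$, and $2B'$ is the covariance under $\theta$ of $\rho_i$ and $u_i'/u_i$. The first strictly decreases with $b_i$. The second strictly increases with $b_i$, because $\log u(e^t)$ is strictly convex by (3). Hence $B'<0$. In both cases $B$ strictly increases with $\mu$.

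*Part 5.* If $\mu\le\mu_2$, then $R_2=c$ gives an equilibrium distinct from those given by $M_1=c$. If $\mu>\mu_2$, then $R_J\ge R_2>c$ whenever $J$ contains an index $j\ge2$. All equilibria then come from $M_1=c$, which has a unique solution exactly when $\mu\notin\overline W$. A unique equilibrium is globally asymptotically stable by part 2 and Lemma 3. ∎

**Remark.** Theorem 1 also bounds the number of metastable states of the mean-field Potts model. For couplings $\beta_i>0$ and fields $\varphi_i\in\mathbb R$, consider on $\Delta^n_{\rm int}$:
$$F(y)=\sum_i\big(y_i\log y_i-\varphi_iy_i-\tfrac12\beta_iy_i^2\big).$$
Take $\kappa=1/\sum_i\beta_i^{-1}$, $h_i=\kappa/\beta_i$, $p=\kappa(1+\mu)$, and $a_i=e^{\varphi_i}h_i^{-p}$. Since $\theta-h=(y-h)/(1+\mu)$, Taylor expansion of (4) gives $V\to F+\kappa/2$ uniformly in $y$ as $\mu\to\infty$. Hence $F$ has at most $n+1$ strict local minima. For $n=3$ and equal couplings, the maximum of four was found by Külske and Meißner [13].

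## V. Conclusion

We determined how many models a training loop with synthetic data can settle on. Over all temperatures, ratios, human distributions with full support, and fixed verifiers, the maximum is $n+1$ stable equilibria for $n\ge3$, among at most $2^n-1$ equilibria. In the setting of Theorem 2, additional human data improve every stable equilibrium and remove those with a wrong mode in order of rarity. They can also open one window of bistability. These results concern the limiting dynamics, and they do not give the probability with which a loop started from a finite dataset selects each equilibrium.

## Appendix: Auxiliary Lemmas

The lemmas below concern only the scalar equation $\psi(\xi)=z$. On $\mathbb C\setminus(-\infty,1]$, define $\ell(\xi)=\log(\xi-1)-p\log\xi$. Put:
$$\omega=\pi\min\{1,p-1\},\qquad\Sigma=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<\omega\}.$$

**Lemma 6.** *(a) For $\zeta\in\Sigma$, the equation $\ell(\xi)=\zeta$ has exactly two roots, counted with multiplicity. Their symmetric polynomials are holomorphic in $\zeta$. For $\zeta=\log z$ with $0<z\le m$, the roots are $u(z)$ and $v(z)$.*

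*(b) The following hold uniformly in $\Sigma$. The roots are bounded when $\operatorname{Re}\zeta$ is bounded below, and they are $O(e^{-\operatorname{Re}\zeta/p})$ as $\operatorname{Re}\zeta\to+\infty$. As $\operatorname{Re}\zeta\to-\infty$, they are holomorphic functions $\xi_\pm$ with:*
$$\xi_-=1+o(1),\quad\xi_-'=o(1),\quad\xi_+=e^{-\gamma\zeta}(1+o(1)),\quad\xi_+'=-\gamma\xi_+(1+o(1)).$$

*(c) Let $\zeta$ tend to a point with imaginary part $\omega$. Every limit point of the roots lies in $(-\infty,1)\cup\mathbb H_-$ if $p\ge2$, and in $(-\infty,1)\cup\mathbb H_+$ if $p\le2$.*

*Proof.* The real part $\operatorname{Re}\ell=\log(|\xi-1|/|\xi|^p)$ tends to $+\infty$ exactly when $\xi\to0$, and to $-\infty$ exactly when $\xi$ approaches $\{1,\infty\}$. As $\xi$ approaches a point of $(0,1)$ or of $(-\infty,0)$, $|\operatorname{Im}\ell|$ tends to $\pi$ or to $(p-1)\pi$, respectively. Hence $\ell:\ell^{-1}(\Sigma)\to\Sigma$ is proper. The number of roots is therefore finite and constant, and their symmetric polynomials are holomorphic.

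If $\operatorname{Re}\zeta$ is very negative, all roots are near $1$ or $\infty$. Near $1$, the function $e^{\ell}=(\xi-1)\xi^{-p}$ is injective. Near $\infty$, so is $e^{\gamma\ell}=\xi^{-1}(1-1/\xi)^\gamma$. There is thus at most one root near each of these points, and it is simple. For real $\zeta$ both are present, namely $u(e^\zeta)$ and $v(e^\zeta)$. This proves (a).

The same formulas give the estimates on the roots in (b). The estimates on their derivatives follow from:
$$\frac{d\xi}{d\zeta}=\frac{\xi(\xi-1)}{p-(p-1)\xi}.$$

For (c), a limit point is finite and differs from $1$. It is not in $(1,\infty)$, where $\ell$ is real. On $\mathbb H_+$ we have $0<\arg\xi<\arg(\xi-1)<\pi$, and so:
$$-(p-1)\pi<\operatorname{Im}\ell<\pi.$$
By conjugation, $\operatorname{Im}\ell<(p-1)\pi$ on $\mathbb H_-$. This excludes $\mathbb H_+$ when $\omega=\pi$, and $\mathbb H_-$ when $\omega=(p-1)\pi$. ∎

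**Lemma 7.** *On $(0,m)$ we have $(-1)^kS^{(k)}>0$ for $k=1,2,3,4$.*

*Proof.* We use the following consequence of Nevanlinna's representation [14, Ch. II]. Let $Y$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$. Suppose that $\operatorname{Im}Y\le0$ on $\mathbb H_+$ and that $Y(it)=o(t)$ as $t\to+\infty$. Then there is a nonnegative measure $\nu$ on $[0,\infty)$ such that:
$$Y'(s)=-\int\frac{d\nu(t)}{(s+t)^2}.\tag{11}$$

Let $\hat S(\zeta)$ be the sum of the two roots in Lemma 6. By conjugation, it is real for real $\zeta$. On $\mathbb C\setminus(-\infty,0]$, define:
$$Y(s)=\begin{cases}\hat S(\log s),&p>2,\\ s\,\hat S\big((p-1)\log s\big),&p\le2.\end{cases}$$
By Lemma 6(c), $\limsup\operatorname{Im}Y\le0$ as $s\in\mathbb H_+$ approaches a negative real number. The same holds at positive real numbers, where $Y$ is real. By Lemma 6(b), there is $\sigma\in(0,1)$ such that $Y=O(|s|^{-\sigma})$ at $0$ and $Y=O(|s|^\sigma)$ at $\infty$.

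Fix $\sigma'\in(\sigma,1)$ and $\delta>0$, and apply the maximum principle on $\mathbb H_+$ to:
$$\operatorname{Im}Y(s)-\delta\operatorname{Re}\big[(-is)^{\sigma'}+(-is)^{-\sigma'}\big].$$
Letting $\delta\downarrow0$ gives $\operatorname{Im}Y\le0$. Hence (11) holds.

*Case $p>2$.* Here $S=Y$ on $(0,m)$. Since $S$ is not constant, $\nu\ne0$, and differentiating (11) proves the claim.

*Case $p\le2$.* Put $s=z^\gamma$ for $z\in(0,m)$, so that $Y(s)=sS(z)>0$. Let $d=p-1$ and $D=s\,\partial_s$, and define:
$$E_k=(-d)^ks\,z^kS^{(k)}(z),\qquad I_r=\int\frac{s^r\,d\nu(t)}{(s+t)^{r+1}}\ge0\quad(r\ge1).$$
We have $E_0=Y$ and $E_{k+1}=(1+kd-D)E_k$. We also have $DY=-I_1$ and $DI_r=rI_r-(r+1)I_{r+1}$. Therefore:
$$\begin{aligned}
E_1&=Y+I_1,\\
E_2&=(1+d)E_1+2I_2,\\
E_3&=(1+d)(1+2d)E_1+6d\,I_2+6I_3,\\
E_4&=(1+d)(1+2d)(1+3d)E_1+(2+22d^2)I_2+(36d-12)I_3+24I_4.
\end{aligned}$$
The first three are positive. For the fourth, put $w=s/(s+t)$. Then:
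$$E_4>I_1-12I_3+24I_4=\int\frac{w\,(1-12w^2+24w^3)}{s+t}\,d\nu(t)\ge0,$$
because the minimum of $1-12w^2+24w^3$ over $w\ge0$ is $5/9$. ∎

The last lemma adapts Laguerre's proof of Descartes' rule of signs.

**Lemma 8.** *Let $g(\lambda)=S_j''(\lambda)+\sum_{k\ge0}e_k\lambda^k$, where the series converges on an interval $(0,L)$ with $L\le\Lambda_j$. Let $\mathcal K=\{k:e_k<0\}$.*

*(a) If $\mathcal K$ is empty, then $g>0$. If $\mathcal K=\{K,K+1,\dots\}$, then $\lambda^{-K}g$ is strictly decreasing.*

*(b) If $\mathcal K$ is any set of consecutive integers, then $\{g<0\}$ is an interval, possibly empty.*

*Proof.* By Lemma 7, $S_j''$ is positive and strictly decreasing. This gives the first claim in (a). For the second, $\lambda^{-K}S_j''$ is strictly decreasing and every term $e_k\lambda^{k-K}$ is nonincreasing.

For (b), it remains to consider $\mathcal K=\{K,\dots,K'-1\}$ with $0\le K<K'$. Let $D=\lambda\,\partial_\lambda$. Then:
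$$(D-K)(D-K')g=\lambda^2S_j''''+(1-K-K')\lambda S_j'''+KK'S_j''+\sum_k(k-K)(k-K')e_k\lambda^k.$$
By Lemma 7 and the form of $\mathcal K$, the first term is positive and all the others are nonnegative. In the variable $t=\lambda^{K'-K}$, the left-hand side equals:
$$(K'-K)^2\lambda^Kt^2\,\frac{d^2}{dt^2}\big(\lambda^{-K}g\big).$$
Thus $\lambda^{-K}g$ is a convex function of $t$, and the set on which it is negative is an interval. ∎
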